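# Explicitation of Linear Differential-Algebraic Equations and the Kronecker–Morse Correspondence by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Respondek attach a class of control systems, called the explicitation, to every linear differential-algebraic equation (DAE) $E\dot x=Hx$ with constant real coefficients. They show that two DAEs are externally equivalent exactly when the attached systems are Morse equivalent. They also show that the Kronecker canonical form **KCF** of the DAE matches the Morse canonical form **MCF** of the attached systems block by block. We give short proofs of both results, with no regularity or rank assumptions. The first reduces to one linear matrix identity. The second follows from one induction on the size of the DAE, which also yields the existence and uniqueness of both canonical forms. Beyond elementary linear algebra, we use only the real Jordan form.

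**Key words.** differential-algebraic equations, explicitation, Morse equivalence, Kronecker canonical form, Morse canonical form

**AMS subject classifications.** 15A21, 15A22, 34A09, 93B10

## 1. Introduction

Let $E,H\in\mathbb R^{l\times n}$ be arbitrary matrices. They define the DAE
$$
\Delta:\ E\dot x=Hx, \tag{1.1}
$$
written $\Delta_{l,n}=(E,H)$, and the pencil $sE-H$. Up to changes of unknowns and recombinations of equations, DAEs are classified by the **KCF** [6, 8]. Berger and Trenn [1, 2] computed its indices from the subspace sequences of Wong [16].

The second object of this paper is a control system
$$
\Lambda:\ \dot z=Az+Bu,\qquad y=Cz+Du, \tag{1.2}
$$
with $z\in\mathbb R^q$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$, written $\Lambda_{q,m,p}=(A,B,C,D)$. Up to changes of coordinates, feedback and output injection, such systems are classified by the **MCF** [9, 10].

Chen and Respondek [3] connect the two theories. Their Theorem 3.4 says that explicitation turns one equivalence into the other, and their Proposition 5.3 matches the Kronecker invariants with the Morse invariants. The proof of the latter starts from known subspace formulas for both sets of invariants [1, 2, 9, 10]. It then translates between the subspaces and between their duals [3, Sections 7.3–7.5]. An older route, which to our knowledge goes back to Thorp [13], is to compare the blocks of the two forms and invoke Kronecker's theorem. That route is short only because the work is left to Kronecker's theorem.

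Our aim is to prove both results of [3] in full without assuming either classification. The statements are known, and the contribution is the proof. For the equivalence theorem the gain is modest: the block triangularity that is also used in [3, Section 7.1] is obtained once, from a linear identity. The main gain is in the correspondence of invariants. Its proof needs no index formulas, limits of subspace sequences, Smith form or minimal polynomial bases.

The tool is the restriction of $E$ and $H$ to $H^{-1}(\operatorname{Im}E)$. This is a classical step [14, 16], also used in [5]. The closest earlier argument that we know is due to Verdier [15]. He iterates the restriction, iterates it again on the dual system, records three sequences of defects, and builds canonical bases from coupling lemmas. Our choice of the vectors $v_i$ in Section 6.2 is that of his Lemma 4.2. The idea of lengthening chains found in the image of a map comes from Filippov's proof of the Jordan form [4]. For other proofs of Kronecker's theorem, see [11, Section 4] and the references in [12, Section 3].

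What we change is the organization of the argument. Transposition is placed inside an induction on $l+n$, so there is a single step to check and no sequence to keep track of. Uniqueness follows in the same induction by counting rows and columns. The resulting bases display the **KCF** and the **MCF** at the same time.

Section 2 fixes the definitions. Section 3 states the equivalence theorem, Section 4 introduces chain forms, and Section 5 states the correspondence of invariants. All proofs are in Section 6, and Section 7 concludes. The blocks of the two canonical forms are listed in the Appendix.

## 2. Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$, and $H^{-1}\mathscr S$ denotes the preimage of a subspace $\mathscr S$ under $H$. Matrices with no rows or no columns are allowed. For a DAE (1.1), we regard $E$ and $H$ as maps from the space of unknowns $\mathscr X=\mathbb R^n$ to the space of equations $\mathscr E=\mathbb R^l$. A direct sum of DAEs, or of control systems, consists of decoupled copies of the summands in disjoint sets of variables.

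**Definition 2.1** (external equivalence). We write $\Delta\overset{ex}{\sim}\tilde\Delta$ via $(Q,P)$ if $Q$ and $P$ are invertible and
$$
\tilde E=QEP^{-1},\qquad \tilde H=QHP^{-1}.
$$

Thus ex-equivalent DAEs describe the same pair of maps in different bases of $\mathscr X$ and $\mathscr E$. Permuting the equations and the unknowns is a special case, which we call a *rearrangement*.

**Definition 2.2** (Morse equivalence). For two systems with the same dimensions $q,m,p$, we write $\Lambda\overset{M}{\sim}\tilde\Lambda$ if
$$
\begin{bmatrix}\tilde A&\tilde B\\ \tilde C&\tilde D\end{bmatrix}
=\begin{bmatrix}T_s&T_sK\\0&T_o\end{bmatrix}
\begin{bmatrix}A&B\\C&D\end{bmatrix}
\begin{bmatrix}T_s^{-1}&0\\FT_s^{-1}&T_i^{-1}\end{bmatrix} \tag{2.1}
$$
for some invertible matrices $T_s,T_i,T_o$ and some matrices $F,K$.

## 3. Implicitation, explicitation and the two equivalences

Imposing $y=0$ in (1.2) produces a DAE in the unknowns $(z,u)$. The following notions from [3] describe this passage and its reverse.

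**Definition 3.1** (implicitation and explicitation). The *implicitation* of $\Lambda_{q,m,p}$ is the DAE $\operatorname{Impl}(\Lambda)=(E_\Lambda,H_\Lambda)$, where
$$
E_\Lambda=\begin{bmatrix}I_q&0\\0&0_{p\times m}\end{bmatrix},\qquad
H_\Lambda=\begin{bmatrix}A&B\\C&D\end{bmatrix}.
$$
For invertible $Q$ and $P$, the system $\Lambda$ is the *$(Q,P)$-explicitation* of $\Delta=(E,H)$ if $QEP^{-1}=E_\Lambda$ and $QHP^{-1}=H_\Lambda$. The class of all explicitations of $\Delta$ is denoted by $\operatorname{Expl}(\Delta)$.

This class is nonempty, because $E$ can be brought to its rank normal form.

**Theorem 3.2** ([3, Theorem 3.4]). *Let $\Delta,\tilde\Delta$ be DAEs and let $\Lambda,\tilde\Lambda$ be control systems.*

*(i) $\Lambda$ is the $(Q,P)$-explicitation of $\Delta$ if and only if $\Delta\overset{ex}{\sim}\operatorname{Impl}(\Lambda)$ via $(Q,P)$. In particular, $\Lambda\in\operatorname{Expl}(\Delta)$ if and only if $\Delta\overset{ex}{\sim}\operatorname{Impl}(\Lambda)$.*

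*(ii) If $\Lambda\in\operatorname{Expl}(\Delta)$ and $\tilde\Lambda\in\operatorname{Expl}(\tilde\Delta)$, then $\Delta\overset{ex}{\sim}\tilde\Delta$ if and only if $\Lambda\overset{M}{\sim}\tilde\Lambda$.*

*(iii) $\Lambda\overset{M}{\sim}\tilde\Lambda$ if and only if $\operatorname{Impl}(\Lambda)\overset{ex}{\sim}\operatorname{Impl}(\tilde\Lambda)$.*

See Section 6.1 for the proof.

## 4. Chain forms of DAEs

Apart from their Jordan blocks, both canonical forms are built from strings of integrators. We name these strings before interpreting them in either theory.

**Definition 4.1** (chains). For $k\in\mathbb N$, the *chains* of types 1, 3 and 4 are the following DAEs. The types are numbered after the parts of the **MCF**.

- $\Gamma^1_k$, of size $k\times(k+1)$, is $\dot x_1=x_2,\ \dots,\ \dot x_k=x_{k+1}$.
- $\Gamma^3_k$, of size $(k+1)\times(k+1)$, is $0=x_1,\ \dot x_1=x_2,\ \dots,\ \dot x_k=x_{k+1}$.
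- $\Gamma^4_k$, of size $(k+1)\times k$, is $\Gamma^3_k$ with the unknown $x_{k+1}$ replaced by $0$.

In particular, $\Gamma^1_0$ is one unknown with no equation, $\Gamma^3_0$ is the equation $0=x_1$, and $\Gamma^4_0$ is the equation $0=0$ with no unknown.

A *chain form* is a direct sum of finitely many chains and one ODE $\dot w=Gw$, possibly of size zero. A *chain form of $\Delta$* is one that is ex-equivalent to $\Delta$. Two chain forms *agree* if they contain each chain equally often and their matrices $G$ are similar.

**Theorem 4.2** (chain form). *Every DAE has a chain form, and any two of its chain forms agree.*

This is Kronecker's theorem with the ODE part left undecomposed. It is proved from first principles in Section 6.2.

## 5. Correspondence between the Kronecker and the Morse invariants

We use the notation of the Appendix, with unprimed symbols for the **KCF** and primed symbols for the **MCF**. Items (i)–(iii) below are [3, Proposition 5.3]. The existence and uniqueness of the two forms, which are quoted in [3], are here part of the conclusion.

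**Theorem 5.1** (correspondence of invariants). *Let $\Delta$ be a DAE and let $\Lambda\in\operatorname{Expl}(\Delta)$. Then $\Delta$ is ex-equivalent to a **KCF** and $\Lambda$ is Morse equivalent to an **MCF**, each unique up to the order of its blocks. With the blocks suitably ordered, the following hold.*

*(i) $a=a'$ and $\varepsilon_i=\varepsilon'_i$ for all $i$. Likewise, $d=d'$ and $\eta_i=\eta'_i$ for all $i$.*

*(ii) $c=c'$ and $\sigma_i=\sigma'_i+1$ for all $i$. In particular, the nilpotent part of the **KCF** is present exactly when $MCF^3$ is present.*

*(iii) $b=b'$, and $\rho_i=\rho'_i$, $\lambda_i=\lambda'_i$ for all $i$. In particular, the Jordan part of the **KCF** and $MCF^2$ have the same invariant factors.*

See Section 6.3 for the proof. Since $\Lambda\in\operatorname{Expl}(\operatorname{Impl}(\Lambda))$, the theorem applies to every control system (1.2).

## 6. Proofs of the results

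### 6.1. Proof of Theorem 3.2

(i) Both conditions say that $QEP^{-1}=E_\Lambda$ and $QHP^{-1}=H_\Lambda$.

(iii) The size and rank of $E_\Lambda$ determine $q,m,p$. Hence either equivalence forces $E_{\tilde\Lambda}=E_\Lambda$, and we may assume this. An ex-equivalence is then an invertible pair $(Q,P)$ with
$$
QE_\Lambda=E_\Lambda P\qquad\text{and}\qquad H_{\tilde\Lambda}=QH_\Lambda P^{-1}.
$$
In block form, the first identity reads
$$
\begin{bmatrix}Q_{11}&0\\Q_{21}&0\end{bmatrix}=\begin{bmatrix}P_{11}&P_{12}\\0&0\end{bmatrix}.
$$
Its invertible solutions are therefore exactly the pairs
$$
Q=\begin{bmatrix}T_s&T_sK\\0&T_o\end{bmatrix},\qquad
P=\begin{bmatrix}T_s&0\\-T_iF&T_i\end{bmatrix},
$$
with $T_s,T_i,T_o$ invertible and $F,K$ arbitrary. For these pairs, the second identity is (2.1).

(ii) By (i), $\Delta\overset{ex}{\sim}\operatorname{Impl}(\Lambda)$ and $\tilde\Delta\overset{ex}{\sim}\operatorname{Impl}(\tilde\Lambda)$. Now apply (iii). ∎

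### 6.2. Proof of Theorem 4.2

We use two operations on DAEs. The *transpose* of $\Delta$ is $\Delta^T=(E^T,H^T)$. The *derived DAE* $\Delta'$ consists of the restrictions $E,H:\mathscr X'\to\mathscr E'$, where
$$
\mathscr E'=\operatorname{Im}E,\qquad \mathscr X'=H^{-1}\mathscr E'.
$$
Both operations respect direct sums and ex-equivalence. For the derived DAE, this is because an equivalence $(Q,P)$ maps $\mathscr E'$ and $\mathscr X'$ onto the corresponding spaces of the other DAE. On a chain form they act as follows.

**(a)** Transposition replaces $G$ by $G^T$. After the order of the equations and of the unknowns in each chain is reversed, it exchanges $\Gamma^1_k$ with $\Gamma^4_k$ and fixes $\Gamma^3_k$. Hence the theorem holds for $\Delta$ if and only if it holds for $\Delta^T$.

**(b)** Derivation does not change the ODE or $\Gamma^1_k$, since their $E$ is surjective. In a chain of type 3 or 4, it deletes the first equation and sets the first unknown, if there is one, to zero. So it sends $\Gamma^3_k,\Gamma^4_k$ to $\Gamma^3_{k-1},\Gamma^4_{k-1}$ for $k\ge1$, and it erases $\Gamma^3_0$ and $\Gamma^4_0$.

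We argue by induction on $l+n$. Suppose first that $E$ is invertible, which includes the case $l=n=0$. Then $\dot w=E^{-1}Hw$ is a chain form of $\Delta$. No chain form of $\Delta$ contains a chain, because the matrix $E$ of a chain has a zero row or a zero column. An ex-equivalence between two ODEs has $Q=P$, so it is a similarity.

Now suppose that $E$ is not invertible. By (a), we may assume that $E$ is not surjective. Then $\Delta'$ is smaller than $\Delta$, and the theorem holds for $\Delta'$.

*Existence.* Choose bases of $\mathscr X'$ and $\mathscr E'$ in which $\Delta'$ is a chain form. Let $e_1,\dots,e_r\in\mathscr E'$ be the basis vectors that correspond to the first equations of its chains of types 3 and 4. The other basis vectors of $\mathscr E'$ span $E\mathscr X'$. We extend the two bases in three steps.

1. Since $\mathscr E'=\operatorname{Im}E$, we can choose $v_1,\dots,v_r$ with $Ev_i=e_i$. These vectors are independent modulo $\mathscr X'$, because the $e_i$ are independent modulo $E\mathscr X'$.
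2. The map $E$ sends $\mathscr X'+\operatorname{span}\{v_1,\dots,v_r\}$ onto $\operatorname{Im}E$, so this subspace and $\ker E$ together span $\mathscr X$. Choose $v_{r+1},\dots,v_t\in\ker E$ so that $v_1,\dots,v_t$ extend the basis of $\mathscr X'$ to a basis of $\mathscr X$.
3. Since $\mathscr X'=H^{-1}\mathscr E'$, the vectors $Hv_1,\dots,Hv_t$ are independent modulo $\mathscr E'$. Adjoin them to the basis of $\mathscr E'$, and complete the result to a basis of $\mathscr E$ by vectors $f_1,\dots,f_h$.

Write $x=x'+\sum_{i\le t}\xi_iv_i$ with $x'\in\mathscr X'$. Then $\Delta$ becomes
$$
E\dot x'+\sum_{i\le r}\dot\xi_i\,e_i\;=\;Hx'+\sum_{i\le t}\xi_i\,Hv_i ,
$$
where $E\dot x'$ and $Hx'$ lie in $\mathscr E'$.

The components along $\mathscr E'$ are the equations of $\Delta'$, except that the left side $0$ of the equation belonging to $e_i$ is now $\dot\xi_i$. The component along $Hv_i$ is $0=\xi_i$, and the component along $f_j$ is $0=0$.

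Thus, for $i\le r$, the unknown $\xi_i$ is placed at the head of the $i$th chain of type 3 or 4 and raises its index by one. Each $\xi_i$ with $i>r$ gives a new chain $\Gamma^3_0$, and each $f_j$ gives a new chain $\Gamma^4_0$. Nothing else changes, so we have a chain form of $\Delta$, up to rearrangement.

*Uniqueness.* Take two chain forms of $\Delta$. By (b), their derived DAEs are chain forms of $\Delta'$, and these agree by induction. By (b) again, the two original forms agree except possibly in the numbers of chains $\Gamma^3_0$ and $\Gamma^4_0$. These chains have sizes $1\times1$ and $1\times0$. Both forms have $n$ unknowns, so they contain $\Gamma^3_0$ equally often. Both have $l$ equations, so they also contain $\Gamma^4_0$ equally often. ∎

### 6.3. Proof of Theorem 5.1

Consider the following table.

| Summand of a chain form | Block of the **KCF** | Block of the **MCF** |
|---|---|---|
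| $\Gamma^1_k$ | $L_k(s)$ | $MCF^1_k$ |
| $\dot w=J_\rho(\lambda)w$ | $sI-J_\rho(\lambda)$ | $\dot z=J_\rho(\lambda)z$ |
| $\Gamma^3_k$ | $N_{k+1}(s)$ | $MCF^3_k$ |
| $\Gamma^4_k$ | $L^p_k(s)$ | $MCF^4_k$ |

In each row, the first entry, the DAE of the second entry and the implicitation of the third entry are rearrangements of one another. Indeed, the pencils of $\Gamma^1_k$ and $\Gamma^4_k$ are $L_k(s)$ and $L^p_k(s)$. The pencil of $\Gamma^3_k$ becomes $N_{k+1}(s)$ when its rows and columns are reversed. For the last column, read $x_1,\dots,x_k$ as states, $x_{k+1}$ (if present) as the input, and the algebraic equation (if present) as $0=y$.

By Theorem 4.2, $\Delta$ has a chain form, and we may put its matrix $G$ in real Jordan form. The table turns it into a **KCF** of $\Delta$. It also gives an **MCF** whose implicitation is ex-equivalent to $\Delta$, and hence to $\operatorname{Impl}(\Lambda)$. By Theorem 3.2(iii), this **MCF** is Morse equivalent to $\Lambda$. This proves existence.

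Now take any **KCF** of $\Delta$ and any **MCF** of $\Lambda$. By the table and Theorem 3.2, the former and the implicitation of the latter are both rearrangements of chain forms of $\Delta$. By Theorem 4.2, all these chain forms have the same chains and similar matrices $G$, hence the same real Jordan blocks. This proves the uniqueness of both forms. The rows of the table give (i)–(iii). ∎

## 7. Conclusion

The equivalence theorem holds because Morse transformations are exactly the external equivalences that preserve the matrix $E_\Lambda$. The correspondence of invariants holds because the **KCF** and the **MCF** are two readings of one chain form. The shift $\sigma_i=\sigma'_i+1$ records that the Kronecker index counts all unknowns of $\Gamma^3_k$, while the Morse index leaves out the input. The results of [3] on Wong sequences and internal equivalence are neither used nor reproved here.

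## Appendix

**Real Jordan blocks.** For real $\lambda$, the matrix $J_\rho(\lambda)$ is the $\rho\times\rho$ upper Jordan block. For $\lambda=\alpha+\mathrm i\beta$ with $\beta>0$ and even $\rho$, it is the $\rho\times\rho$ matrix with diagonal blocks $\begin{bmatrix}\alpha&\beta\\-\beta&\alpha\end{bmatrix}$ and superdiagonal blocks $I_2$. Every real square matrix is similar to a direct sum of such blocks, unique up to order [7, Section 3.4].

**Kronecker canonical form.** A **KCF** is a DAE whose pencil is a direct sum of blocks
$$
L_{\varepsilon_i}(s)\ (i\le a),\qquad sI-J_{\rho_i}(\lambda_i)\ (i\le b),\qquad N_{\sigma_i}(s)\ (i\le c),\qquad L^p_{\eta_i}(s)\ (i\le d),
$$
with $\varepsilon_i,\eta_i\ge0$ and $\sigma_i\ge1$. The sizes and nonzero entries are as follows.

- $L_\varepsilon(s)$ is $\varepsilon\times(\varepsilon+1)$, with $s$ at the positions $(j,j)$ and $-1$ at $(j,j+1)$.
- $N_\sigma(s)$ is $\sigma\times\sigma$, with $-1$ at $(j,j)$ and $s$ at $(j,j+1)$.
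- $L^p_\eta(s)$ is $(\eta+1)\times\eta$, with $-1$ at $(j,j)$ and $s$ at $(j+1,j)$.

**Morse canonical form.** An **MCF** is a control system that is a direct sum of blocks
$$
MCF^1_{\varepsilon'_i}\ (i\le a'),\qquad \dot z=J_{\rho'_i}(\lambda'_i)z\ (i\le b'),\qquad MCF^3_{\sigma'_i}\ (i\le c'),\qquad MCF^4_{\eta'_i}\ (i\le d'),
$$
with $\varepsilon'_i,\sigma'_i,\eta'_i\ge0$. The four groups of blocks form the subsystems $MCF^1,\dots,MCF^4$. The Jordan blocks have no inputs or outputs. Each of the other blocks, with index $k$, has states $z_1,\dots,z_k$ and equations $\dot z_j=z_{j+1}$ for $1\le j\le k$, with these conventions:

- In $MCF^1_k$, the symbol $z_{k+1}$ stands for a scalar input $u$, and there is no output.
- In $MCF^3_k$, the symbol $z_{k+1}$ stands for a scalar input $u$, and the output is $y=z_1$.
- In $MCF^4_k$, the symbol $z_{k+1}$ stands for $0$, there is no input, and the output is $y=z_1$.

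For $k=0$, these are an input that acts on nothing, the static relation $y=u$, and the output $y=0$, respectively.
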